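\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}_{\rm C}}
\newcommand{\TC}{T_{\rm C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathsf{I}_0}
\newcommand{\tp}{^\intercal}

\title{A short proof of the first-order optimality of Subspace-CUSUM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sequential detection of a rank-one component, of unknown direction, that emerges in the covariance of a Gaussian data stream. A theorem of Xie, Moustakides and Xie says that their Subspace-CUSUM procedure has, to first order, the delay of the CUSUM test that knows the direction. We give a short and self-contained proof. A single restart inequality bounds the delays of both tests from above and from below, and the threshold is controlled by reading the statistic backward in time. The proof needs only the law of large numbers and Doob's maximal inequality. It uses no renewal theory, no overshoot bound and no distributional approximation of the estimated direction.
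\end{abstract}

\section{Introduction}

When a weak common signal reaches an array of sensors, the covariance of the measurements acquires a low-rank component. One would like to raise an alarm soon after this happens while keeping false alarms rare. If the direction of the component is known, Page's CUSUM test \cite{page} is optimal \cite{lorden,moustakides}. For an unknown direction, Xie, Moustakides and Xie \cite{source} introduced Subspace-CUSUM, which projects each observation on the leading eigenvector computed from the next $w$ observations. Their main theorem states that, at a common false alarm level, the ratio of the delays of the two tests tends to 1.

The difficulty is that the windows overlap, so the post-change increments are dependent over a range $w$ that tends to infinity. The argument in \cite{source} treats the eigenvector as Gaussian and applies CUSUM formulas derived for independent increments. The dependence is confronted in \cite{wl}, for windows that lie in the past, through a Wald-type identity and overshoot bounds for $w$-dependent sums, under assumed moment expansions for the estimator. The multi-rank analysis in \cite{multirank}, which includes the rank-one case, builds on \cite{wl} and on eigenvector asymptotics. Overshoots are also estimated in the related work \cite{liang,halme}. A different technique, due to Lai \cite{lai}, bounds the delay from above using independent blocks and from below by a change of measure. Huang, Lee and Xie \cite{huang} recently applied it to detectors that run a separate predictor from each candidate change-point. They compare their statistic with the true log-likelihood ratio under a regret condition, and control false alarms with a Shiryaev--Roberts supermartingale. These last two works are the closest to ours in method.

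In this paper we prove the theorem of \cite{source} from first principles, for the original procedure. The blocks and the change of measure are Lai's. Plug-in likelihood ratio martingales go back to Robbins and Siegmund \cite{rs}, and time reversal of the CUSUM recursion is familiar from queueing theory \cite{loynes}. Our contribution is to reduce the theorem to three observations. First, in reversed time the window lies in the past and the exponentiated statistic is the maximum of a martingale. Second, the increments converge in $L^1$ to those of the exact CUSUM, so the triangle inequality disposes of their dependence. Third, the block inequality that gives the upper bound also gives the lower bound when it is applied before the change. The exact CUSUM is a special case of the same argument, so we need neither its optimality nor its known asymptotics.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:proc} describes the procedure. The theorem is proved in Section~\ref{sec:asy}. Section~\ref{sec:gap} is a complement on the difference between the two delays. The auxiliary statements are proved in the Appendix.

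\section{Subspace change-point model}\label{sec:model}

We observe independent vectors $x_1,x_2,\ldots\in\mathbb{R}^k$, $k\ge2$, with
\begin{equation}\label{model}
\begin{array}{ll}
x_t\sim\mathcal{N}(0,\sigma^2I_k), & t\le\tau,\\[2pt]
x_t\sim\mathcal{N}(0,\sigma^2I_k+\theta uu\tp), & t>\tau.
\end{array}
\end{equation}
The change-point $\tau$ and the unit vector $u$ are unknown. The quantities $k$, $\sigma^2$ and $\rho=\theta/\sigma^2>0$ are fixed. This is the \emph{emerging subspace} model, to which \cite{source} also reduces the switching subspace problem by a projection. Dividing the data by $\sigma$, and the drift and threshold below by $\sigma^2$, we assume from now on that $\sigma=1$.

We write $\Prob_\infty,\E_\infty$ when there is no change and $\Prob_0,\E_0$ when $\tau=0$. For an alarm time $T$, the average run length (ARL) is $\E_\infty[T]$ and the expected detection delay (EDD) is $\E_0[T]$.

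For $r>0$ and a unit vector $v$, the log-likelihood ratio of $\mathcal{N}(0,I_k+rvv\tp)$ to $\mathcal{N}(0,I_k)$ is
\begin{equation}\label{llr}
\lambda_{r,v}(x)=\frac{r}{2(1+r)}\,(v\tp x)^2-\frac12\log(1+r).
\end{equation}
For the true parameters we put
\[
\lambda_t=\lambda_{\rho,u}(x_t),\qquad
\Lambda_n=\sum_{t=1}^n\lambda_t,\qquad
\KL=\E_0[\lambda_1]=\frac{\rho-\log(1+\rho)}{2}>0 .
\]

\section{The Subspace-CUSUM procedure}\label{sec:proc}

Let $\hat u_t$ be a unit leading eigenvector of $\Sigma_t=\sum_{i=t+1}^{t+w}x_ix_i\tp$. Given a drift $d>1$ and a threshold $b$, the procedure of \cite{source} is
\[
\cS_0=0,\qquad
\cS_t=(\cS_{t-1})^++(\hat u_t\tp x_t)^2-d,\qquad
\cT=\inf\{t>0:\cS_t\ge b\}.
\]
Because $\cS_t$ needs the data up to time $t+w$, the alarm is actually raised at $T=\cT+w$.

The map $r\mapsto(1+1/r)\log(1+r)$ is a continuous increasing bijection from $(0,\infty)$ onto $(1,\infty)$. We may therefore define $r$, $h$ and $\ell_t$ by
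\[
d=\Big(1+\frac1r\Big)\log(1+r),\qquad
h=\frac{rb}{2(1+r)},\qquad
\ell_t=\lambda_{r,\hat u_t}(x_t)=\frac{r}{2(1+r)}\big[(\hat u_t\tp x_t)^2-d\big].
\]
Unrolling the recursion gives
\begin{equation}\label{rule}
\cT=\inf\Big\{t>0:\ \max_{1\le j\le t}\sum_{i=j}^t\ell_i\ge h\Big\},\qquad T=\cT+w.
\end{equation}
We also allow $w=0$ in \eqref{rule}, with the convention that then $\hat u_t=u$. The exact CUSUM time $\TC$ is the case $w=0$, $r=\rho$, in which $\ell_t=\lambda_t$.

Restarting the rule on the data $x_{s+1},x_{s+2},\ldots$ only removes sums from the maximum in \eqref{rule}. Hence \emph{a restarted copy never raises its alarm before the original}. Taking $s=\tau$ shows that $\E_0[T]$ is also the worst-case delay in Lorden's sense \cite{lorden}, as was noted in \cite{journal}.

We need only two properties of the increments.

\begin{lemma}\label{lem}
\textup{(a)} For every $t$, $\E_\infty[e^{\ell_t}\mid x_{t+1},x_{t+2},\ldots]=1$.

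\textup{(b)} The quantity $\E_0|\ell_t-\lambda_t|$ does not depend on $t$, and it tends to $0$ as $w\to\infty$ and $r\to\rho$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\section{Asymptotic analysis}\label{sec:asy}

Each test has its own threshold, chosen to make its ARL equal to $\gamma>1$. The look-ahead $w$ may or may not be counted in the ARL. To cover both conventions we assume only that
\begin{equation}\label{arl}
\E_\infty[\cT]\le\gamma\le\E_\infty[T].
\end{equation}
For the exact CUSUM this reads $\E_\infty[\TC]=\gamma$.

\subsection{Performance bounds}

The first bound below comes from restarting the rule every $m$ observations, and the second from reversing time.

\begin{proposition}\label{prop}
For every rule \eqref{rule} and every integer $m\ge1$, under both $\Prob_0$ and $\Prob_\infty$,
\begin{equation}\label{restart}
\E[T]\le\frac{m}{\Prob(T\le m)}.
\end{equation}
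If the rule satisfies \eqref{arl}, then also
\begin{equation}\label{threshold}
h\le\log(4\gamma).
\end{equation}
\end{proposition}
\begin{proof}
See the Appendix.
\end{proof}

\subsection{Parameter selection and asymptotic optimality}

The window and drift selected in \cite{source} are
\begin{equation}\label{star}
w^*=\frac{\sqrt{2(k-1)\log\gamma}}{\rho-\log(1+\rho)}\big(1+o(1)\big),\qquad
d^*=\frac{A\log A}{A-1},\quad\text{where } A=(1+\rho)\Big(1-\frac{k-1}{w^*\rho}\Big).
\end{equation}
The drift $d^*$ corresponds to $r=A-1=\rho+O(1/w^*)$. Thus, as $\gamma\to\infty$, this choice satisfies
\begin{equation}\label{param}
w\to\infty,\qquad w=o(\log\gamma),\qquad r\to\rho,
\end{equation}
and this is all that we use.

\begin{theorem}\label{thm}
Let Subspace-CUSUM have the parameters \eqref{star}, or any parameters satisfying \eqref{param}, and let both tests have ARL level $\gamma$ in the sense of \eqref{arl}. Then $\E_0[\cT+w]$ and $\E_0[\TC]$ are both equal to $(1+o(1))(\log\gamma)/\KL$. In particular,
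\[
\lim_{\gamma\to\infty}\frac{\E_0[\cT+w]}{\E_0[\TC]}
=\lim_{\gamma\to\infty}\frac{\E_0[\cT]}{\E_0[\TC]}=1 .
\]
\end{theorem}

\begin{proof}
Let $T$ be the alarm time of either test, and fix $0<\varepsilon<1/2$.

\emph{Upper bound.} Let $n=\lceil(1+\varepsilon)(\log\gamma)/\KL\rceil$. By Lemma~\ref{lem}(b), or trivially for the exact CUSUM,
\[
\E_0\Big|\frac1n\sum_{t=1}^n\ell_t-\frac{\Lambda_n}{n}\Big|\le\E_0|\ell_1-\lambda_1|\to0 .
\]
The law of large numbers for $\Lambda_n$ then gives $\frac1n\sum_{t=1}^n\ell_t\to\KL$ in $\Prob_0$-probability. On the other hand, \eqref{threshold} gives $\limsup h/n\le\KL/(1+\varepsilon)$. Therefore
\[
\Prob_0(T\le n+w)\ge\Prob_0\Big(\sum_{t=1}^n\ell_t\ge h\Big)\to1 .
\]
By \eqref{restart} under $\Prob_0$, we get $\E_0[T]\le(n+w)(1+o(1))=(1+\varepsilon+o(1))(\log\gamma)/\KL$.

\emph{Lower bound.} Let $m=\lfloor(1-2\varepsilon)(\log\gamma)/\KL\rfloor$. By \eqref{restart} under $\Prob_\infty$ and \eqref{arl}, we have $\Prob_\infty(T\le m)\le m/\gamma$. The event $\{T\le m\}$ is determined by $x_1,\ldots,x_m$, whose likelihood ratio is $e^{\Lambda_m}$. Splitting according to whether this ratio exceeds $\gamma^{1-\varepsilon}$, and using the law of large numbers again,
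\[
\Prob_0(T\le m)\le\Prob_0\big(\Lambda_m>(1-\varepsilon)\log\gamma\big)+\gamma^{1-\varepsilon}\,\frac m\gamma\to0 .
\]
Hence $\E_0[T]\ge m\,\Prob_0(T>m)=(1-2\varepsilon-o(1))(\log\gamma)/\KL$.

Letting $\varepsilon\to0$ gives the asymptotics of both delays. The two limits follow, since $w=o(\log\gamma)$.
\end{proof}

The lower bound did not use \eqref{param}. Consequently the limit is also 1 if $w$ and $d$ are tuned to minimize the true EDD, rather than the approximation to it from which \eqref{star} was derived.

\section{Excess delay}\label{sec:gap}

It is remarked in \cite{source}, and supported there by simulation, that the difference between the two delays grows like $\sqrt{\log\gamma}$. This is not part of Theorem~\ref{thm} and plays no role in its proof. For completeness we confirm it at the end of the Appendix.

\begin{proposition}\label{gap}
Under \eqref{arl} and \eqref{star}, $\E_0[\cT+w]-\E_0[\TC]=\Theta(\sqrt{\log\gamma})$.
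\end{proposition}

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem}]
(a) Given $x_{t+1},x_{t+2},\ldots$, the vector $\hat u_t$ is fixed and $x_t\sim\mathcal{N}(0,I_k)$. By \eqref{llr}, $e^{\ell_t}$ is then a likelihood ratio, so its mean is 1.

(b) By stationarity we may take $t=1$. Under $\Prob_0$, $\Sigma_1/w\to I_k+\rho uu\tp$ almost surely. Every limit point of $\hat u_1$ maximizes the quadratic form of this limit on the unit sphere, so it equals $\pm u$. Hence $\ell_1\to\lambda_1$ almost surely. For $r$ near $\rho$ we have $|\ell_1-\lambda_1|\le\|x_1\|^2+1$, and dominated convergence applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Cut the data into consecutive blocks of $m$ observations and run a fresh copy of the rule on each block. The event $\{T\le m\}$ depends only on $x_1,\ldots,x_m$, because $T$ includes the look-ahead. So the copies raise an alarm within their own blocks independently, each with probability $p=\Prob(T\le m)$. The index $G$ of the first copy that does so has mean $1/p$. A restarted copy never raises its alarm before the original, so $T\le mG$. This proves \eqref{restart}.

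Next fix $t$, and let $M_0=1$ and $M_j=\exp(\ell_t+\ell_{t-1}+\cdots+\ell_{t-j+1})$ for $1\le j\le t$. By Lemma~\ref{lem}(a), $(M_j)$ is a $\Prob_\infty$-martingale for the filtration $\mathcal{G}_j=\sigma(x_i:i>t-j)$. By \eqref{rule} and Doob's maximal inequality,
\[
\Prob_\infty(\cT=t)\le\Prob_\infty\Big(\max_{1\le j\le t}M_j\ge e^h\Big)\le e^{-h}.
\]
Markov's inequality and \eqref{arl} now give $\frac12\le\Prob_\infty(\cT\le2\gamma)\le2\gamma e^{-h}$, which is \eqref{threshold}.
\end{proof}

The proof of Theorem~\ref{thm} is now complete. What follows concerns only Section~\ref{sec:gap}.

\begin{proof}[Proof of Proposition~\ref{gap}]
Write $L=\log\gamma$. Every rule \eqref{rule} has finite ARL and EDD, by \eqref{restart} with $m=w+1$. The event $\{T\ge t\}$ is independent of $x_t,x_{t+1},\ldots$. So for integrable $Y_t=\phi(x_t,x_{t+1},\ldots)$, Fubini's theorem gives Wald's identity (compare \cite{janson}):
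\begin{equation}\label{wald}
\E_0\Big[\sum_{t=1}^TY_t\Big]=\E_0[T]\,\E_0[Y_1].
\end{equation}

\emph{Upper bounds.} Consider either test, and let $B_t=\frac12\sum_{i=t}^{t+w}\|x_i\|^2$. Since $\ell_t\le\frac12\|x_t\|^2$, \eqref{rule} and \eqref{threshold} give $\sum_{t=1}^T\ell_t\le\log(4\gamma)+B_{\cT}$. For $c=1/(2+2\rho)$ we have $\E_0[e^{c\|x_1\|^2/2}]\le2^{k/2}$. By Jensen's inequality and \eqref{wald},
\[
\exp\big(c\,\E_0[B_{\cT}]\big)\le\E_0\Big[\sum_{t=1}^Te^{cB_t}\Big]\le2^{k(w+1)/2}\,\E_0[T].
\]
As $\E_0[T]=O(L)$ by Theorem~\ref{thm}, applying \eqref{wald} to $\ell_t$ yields
\begin{equation}\label{up}
\E_0[T]\,\E_0[\ell_1]\le L+O(w+\log L).
\end{equation}
In particular $\E_0[\TC]\le L/\KL+O(\log L)$.

For Subspace-CUSUM put $s=(1-(u\tp\hat u_1)^2)^{1/2}$ and $\Delta=\Sigma_1/w-I_k-\rho uu\tp$. As in \cite{vulei}, the inequality $\hat u_1\tp\Sigma_1\hat u_1\ge u\tp\Sigma_1u$ gives
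\[
\rho s^2\le\operatorname{tr}\big[\Delta(\hat u_1\hat u_1\tp-uu\tp)\big]\le\sqrt2\,s\,\|\Delta\|_F ,
\]
so $\E_0[s^2]\le2\rho^{-2}\,\E_0\|\Delta\|_F^2=O(1/w)$. Since $\E_0[(\hat u_1\tp x_1)^2]=1+\rho-\rho\,\E_0[s^2]$ and $r=\rho+O(1/w)$, we get $\E_0[\ell_1]=\KL+O(1/w)$. With $w=\Theta(\sqrt L)$, \eqref{up} becomes $\E_0[\cT+w]\le L/\KL+O(\sqrt L)$.

\emph{Lower bounds.} For any rule \eqref{rule}, a change of measure on each event $\{T=t\}$, followed by \eqref{restart}, gives
\[
\E_0[e^{-\Lambda_T}T^{-2}]=\E_\infty[T^{-2}]=\int_0^1\Prob_\infty(T\le z^{-1/2})\,dz\le\frac{2}{\E_\infty[T]}.
\]
By Jensen's inequality and \eqref{wald}, $\KL\,\E_0[T]+2\log\E_0[T]\ge\log(\E_\infty[T]/2)$. Hence
\begin{equation}\label{low}
\E_\infty[T]\ge\gamma/2\quad\Longrightarrow\quad\E_0[T]\ge L/\KL-O(\log L).
\end{equation}
Together with the upper bound, this shows that $\E_0[\TC]=L/\KL+O(\log L)$.

Finally, let $T'$ be the rule \eqref{rule} with the $r$ and $h$ of Subspace-CUSUM, but with window $0$ and the true direction $u$. Given $x_{t+1},x_{t+2},\ldots$, the projection $\hat u_t\tp x_t$ is a centered Gaussian. Its variance $v_t$ equals 1 under $\Prob_\infty$ and is at most $1+\rho$ under $\Prob_0$. So under either measure $g_t=\hat u_t\tp x_t/\sqrt{v_t}$ is standard normal and independent of $(g_{t+1},g_{t+2},\ldots)$, and the $g_t$ are i.i.d.

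Under $\Prob_\infty$ it follows that $T'$ and $\cT$ have the same law, so $\E_\infty[T']\ge\gamma-w\ge\gamma/2$ for large $\gamma$. Under $\Prob_0$ the sequence $(\hat u_t\tp x_t)^2$ is bounded termwise by the sequence $(1+\rho)g_t^2$, which has the same law as the sequence $(u\tp x_t)^2$. Hence $\E_0[\cT]\ge\E_0[T']$. Applying \eqref{low} to $T'$ we conclude that
\[
w-O(\log L)\le\E_0[\cT+w]-\E_0[\TC]\le O(\sqrt L),
\]
which proves the claim because $w=\Theta(\sqrt L)$.
\end{proof}

\end{document}
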